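# The Limits of Tailoring: An $N^{-2/5}$ Barrier for Linear Models Fitted with Prespecified Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model for binary response data can be wrong as a whole and still describe one classification boundary exactly. Buja, Stuetzle and Shen proposed to find such a boundary with a proper scoring rule whose weight function acts like a smoothing kernel. We ask how accurate this can be.

We give an analytic class probability function on the unit disc, with uniform predictors, on which every proper scoring rule, with every link function, misses the direction of the boundary by a multiple of $N^{-2/5}$ with probability almost $1/2$ or more. The loss may depend on the sample size $N$, the true distribution and independent pilot data. Selection by cross-validation on the fitting sample is not covered. The bound extends to all criteria that are monotone in the margins. On the same example, non-monotone criteria come arbitrarily close to the rate $N^{-1/2}$, and convex monotone losses are inconsistent.

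The Beta family of losses attains the rate $N^{-2/5}$. For a class of two-predictor problems that includes our example, we also find the exact asymptotic constant for one-sided errors. It is attained by a parabolic weight function, and no monotone criterion saves more than 4.9% of the sample needed by the best Beta loss.

**Keywords:** Proper scoring rules, link functions, maximum score, misspecified models, lower bounds, reflection.

## 1 Introduction

Let $(x_n,y_n)$, $n=1,\dots,N$, be i.i.d. data with $y_n\in\{0,1\}$ and $p(x)=P[Y=1|X=x]$. Suppose the classification region $p(x)>c$ is a halfspace, although no model of the form $q(b_0+b\cdot x)$ equals $p(x)$. Hand and Vinciotti (2003) illustrated this situation with a surface whose level sets are all straight but not parallel.

Buja, Stuetzle and Shen (2005), henceforth BSS, approach the problem through the loss function. A proper scoring rule, or "$p$-loss", is a mixture of cost-weighted misclassification losses with a weight function $\omega\ge0$. BSS tailor the loss by concentrating $\omega$ near $c$. They supply a Beta family of weights for the purpose, and they compare the choice of loss to the choice of a bandwidth. The comparison raises two questions:

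- Bandwidths come with convergence rates. What is the rate of tailoring?
- The Beta family is a small part of the universe of losses and links. How much could be gained from the rest?

Our answers are for predictors that are uniform on a ball. The negative results concern "staircases", surfaces with flat level sets, whose normals lean to one side of the normal at level $c$ (Section 2.2).

1. **A lower bound.** On each such staircase, every combination of $p$-loss and link has an angular error of order at least $N^{-2/5}$, with probability almost $1/2$ or more (Theorem 2). The only property of the criterion we use is that larger margins never make it worse.
2. **A matching rate.** The global minimizer of a suitably tailored Beta loss with the logistic link has error $O_P(N^{-2/5})$ (Theorem 3). Here $p$ needs to be smooth, but only the level set at $c$ needs to be flat.
3. **The constant.** With two predictors, we find the exact asymptotic sample size that monotone criteria need to keep the one-sided angular error below $\epsilon$ with given confidence. A parabolic weight attains it. The Beta family, with its best parameters, is at least 95.1% efficient (Section 4.3).
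4. **Convexity.** On these staircases the error of convex monotone losses stays bounded away from zero, even if the loss is picked after seeing the data (Section 5.1).

The closest earlier work is in econometrics. Minimizing misclassification loss is Manski's (1975) maximum score method, whose rate is $N^{-1/3}$ (Kim and Pollard 1990). Horowitz (1992) smoothed the score with a kernel of order $k$ and obtained $N^{-k/(2k+1)}$. He later showed that this rate is minimax under smoothness of order $k$ (Horowitz 1993). Staircases are the binary regression quantile models of Kordas (2006). Liu, Liu, Sasaki and Wan (2026) give conditions under which a surrogate loss recovers the maximum score parameter at rate $N^{-1/2}$.

These results do not limit tailoring at a fixed analytic distribution, because the minimax exponents tend to $1/2$ as smoothness grows. The rate $N^{-2/5}$, the parabola and the figure 95.1% are familiar from non-negative kernel smoothers (Epanechnikov 1969), where they come from expanding bias and variance. No such expansion is available for an arbitrary loss and link. They may be discontinuous, act on many scales, and change with $N$, and the effective bandwidth is itself fitted through $|b|$. Our main contribution is a finite-sample reflection inequality (Theorem 1) that needs no expansion and still yields the exact constant.

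Two restrictions should be kept in mind. First, Theorem 2 lets the designer of the loss know the true distribution, but it does not cover selecting among fitted models by cross-validation. We leave that case open. Second, the bound does not hold out that every staircase is hard. In particular, it does not apply to Hand and Vinciotti's own example, whose boundaries keep turning the same way.

## 2 Monotone Criteria and Staircases

### 2.1 $p$-losses are monotone criteria

Up to a term that depends only on $y$, the $p$-loss with weight function $\omega\ge0$ is

$$L(y|q)=\int^{q}(u-y)\,\omega(u)\,du \tag{1}$$

(Shuford, Albert and Massengill 1966; Schervish 1989). We allow $\omega$ to vanish in places. A linear model $F_n=b_0+b\cdot x_n$ with a non-decreasing link $q(F)$ is fitted by minimizing $\sum_n L(y_n|q(F_n))$.

Put $y_n^*=2y_n-1$. By (1), the $n$th term is a non-increasing function of the margin $y_n^*F_n$. This is all that we retain.

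**Definition:** A *monotone criterion* is an extended real-valued function of the form

$$R(b_0,b)=\Psi\big(y_1^*F_1,\dots,y_N^*F_N;\ y_1,\dots,y_N,\ b_0,\ |b|\big),$$

where $\Psi$ is non-increasing in each of its first $N$ arguments.

The definition covers:

- every $p$-loss with every non-decreasing link, including links with baseline probabilities;
- misclassification loss, hinge loss, and the number of discordant pairs;
- any of these with a ridge penalty or the constraint $|b|=1$;
- the infimum of any family of monotone criteria, so the link and the loss may be fitted jointly with $(b_0,b)$ by minimization.

Our lower bounds are uniform in $\Psi$. By conditioning, they also hold when $\Psi$ is computed from independent pilot data. For an event that is not measurable, read inner probability in upper bounds and outer probability in lower bounds.

### 2.2 Flat boundaries and leaning staircases

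Except in Section 3.1, $X$ is uniform on the closed unit ball $B\subset\mathbb R^d$, $d\ge2$, with density $f=1/\mathrm{vol}(B)$. The function $p$ is $C^3$ in a neighborhood of $B$, and $0<p<1$ on $B$. Constants may depend on $p$, $c$ and $d$.

**Definition:** The function $p$ has a *flat boundary at $c$* if there are a unit vector $\nu$ and $r\in(-1,1)$ such that $p(x)-c$ has the same sign on $B$ as

$$t=\nu\cdot x-r,$$

and $\nabla p\ne0$ at the points of $B$ with $t=0$.

We then write $x=(t,z)$, where $z$ is the projection of $x$ on $\nu^\perp$. The slices $D_t=\{z:(t,z)\in B\}$ are balls centered at $0$. Put $D=D_0$ and $g(z)=\partial_tp(0,z)$, which is positive on $D$. By compactness,

$$|p(x)-c|\ge \text{const}\cdot|t|\quad\text{on }B. \tag{2}$$

**Definition:** The function $p$ is a *staircase* if there are $C^3$ unit vectors $\nu(u)$ and offsets $r(u)$, $0\le u\le1$, such that $p(x)-u$ has the same sign as $\nu(u)\cdot x-r(u)$ in a neighborhood of $B$. The staircase *leans at $c$* if $|r(c)|<1$ and there is a unit vector $e$ with

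$$e\cdot\nu(c)=0,\qquad e\cdot\nu(u)>0\ \ (u\ne c),\qquad A:=\tfrac12\,e\cdot\nu''(c)>0 .$$

Thus the boundaries above and below level $c$ are all tilted toward $e$. It follows that $e\cdot\nu'(c)=0$ and

$$e\cdot\nu(u)\ge\text{const}\cdot(u-c)^2 . \tag{3}$$

### 2.3 Two examples

Write $s=u-1/2$.

- **Two predictors.** Let
$$p(x_1,x_2)=\frac12+\frac{x_1}{2+\sqrt{4-x_1x_2}} . \tag{4}$$
Then $p-1/2$ is the root in $(-1/2,1/2)$ of the decreasing function $s\mapsto x_1+s^2x_2-4s$. Hence $p$ is an analytic staircase with $\nu(u)\propto(1,s^2)$. It leans at $c=1/2$, with $e=(0,1)$, $A=1$ and $g\equiv1/4$.

- **Three predictors.** Let $p-1/2$ be the root in $(-1/2,1/2)$ of the decreasing function $s\mapsto x_1+sx_2+s^2x_3-4s$. Now $\nu(u)\propto(1,s,s^2)$. For $c=1/2+s_0$ take $e\propto(s_0^2,-2s_0,1)$, so that $e\cdot\nu(u)$ is a positive multiple of $(s-s_0)^2$. This staircase leans at *every* level in the interior of its range.

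The second example uses only the strict convexity of the curve $(s,s^2)$, which persists under small smooth perturbations of the curve. With three predictors, leaning therefore requires no coincidence.

### 2.4 The shape of a leaning staircase near its boundary

Differentiating the identity $\nu(p(x))\cdot x=r(p(x))$ gives

$$\nabla p(x)=\frac{\nu(p)}{r'(p)-\nu'(p)\cdot x}, \tag{5}$$

with a positive denominator. A staircase that leans at $c$ therefore has a flat boundary at $c$, with $\nu=\nu(c)$. Because $e\cdot\nu'(c)=0$, the function $g(z)$ does not depend on the coordinate $z_e=e\cdot z$. Taylor expansion and (5) give, uniformly on $B$ for small $t$,

$$p-c=gt+O(t^2),\qquad \nu\cdot\nabla p=g+O(|t|),\qquad e\cdot\nabla p=Ag^3t^2+O(|t|^3). \tag{6}$$

The constants in our results are

$$M_i=f\int_D z_e^2\,g(z)^i\,dz,\qquad j=\frac{16\,M_1}{15\,c(1-c)\sqrt A},\qquad \lambda=\Big(\frac{M_1^3}{M_0^2M_3}\Big)^{1/2}.$$

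By Jensen's inequality $\lambda\le1$, with equality when $g$ is constant. If $d=2$, then $\nu'(c)$ is orthogonal to both $\nu$ and $e$, so it vanishes and $\lambda=1$. In example (4), $M_1=1/(6\pi)$ and $j=32/(45\pi)$.

## 3 A Lower Bound for All Monotone Criteria

### 3.1 The reflection inequality

Fix a unit vector $m$, and suppose the correct answer satisfies $m\cdot b<0$. Consider the event

$$S(m)=\{\text{the criterion has a minimizer, and all its minimizers satisfy } m\cdot b<0\}.$$

Ties have to count against the criterion, since a constant criterion has the truth among its minimizers.

Let $x'=x-2(m\cdot x)m$ be the mirror image of $x$. Of the two points $x$ and $x'$, let $x^+$ be the one on the side toward which $m$ points, and let $x^-$ be the other. The pair speaks for $m\cdot b<0$ only if $p(x^-)>p(x^+)$. We will see that a monotone criterion can draw no benefit from the other pairs. Define

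$$\bar p(x)=\frac{p(x^+)+p(x^-)}2,\qquad \Delta(x)=\frac{\big(p(x^-)-p(x^+)\big)_+}{2},\qquad J=\mathbb E\,\frac{\Delta^2}{\bar p(1-\bar p)},$$

with $0/0=0$. Let $p_0$ equal $p$ where $\Delta>0$ and $\bar p$ elsewhere, and let $p_1(x)=p_0(x')$. Write $P_0$ and $P_1$ for the laws of the whole sample under $p_0$ and $p_1$, and TV for total variation distance.

**Theorem 1:** *Let $X$ have any distribution that is invariant under $x\mapsto x'$, and let $p$ be arbitrary. For every $N$ and every monotone criterion,*

$$1-P[S(m)]\ \ge\ \frac{1-\mathrm{TV}(P_0,P_1)}2\ \ge\ \frac{1-\sqrt{1-(1-J)^{2N}}}2\ \ge\ \frac12-\sqrt{\frac{NJ}2}.$$

The proof combines three classical devices: sign symmetry as used for median unbiasedness (Hodges and Lehmann 1963), monotone coupling, and Le Cam's two-point bound. Symmetry of the design also underlies the theorem of Li and Duan (1989) on slope estimates under a wrong link, which concerns parallel level sets.

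Proof: Let $E$ be the event that some $(b_0,b)$ with $m\cdot b<0$ has a strictly smaller criterion value than every parameter with $m\cdot b\ge0$. Then $S(m)\subset E$, so it suffices to bound $P[E]$.

Write $x_n=\tilde x_n+(m\cdot x_n)m$, and put $\sigma_n=y_n^*\,\mathrm{sign}(m\cdot x_n)$, using a fair coin if $m\cdot x_n=0$. Condition on the folded data $(x_n^+,y_n)$, $n\le N$. Only the independent signs $\sigma_n$ remain random, and the margins are

$$y_n^*F_n=y_n^*(b_0+b\cdot\tilde x_n)+\sigma_n\,|m\cdot x_n|\,(m\cdot b).$$

Viewed as a set of sign vectors, $E$ has two properties.

1. *It is preserved when a sign changes from $+1$ to $-1$.* The change cannot increase the criterion where $m\cdot b<0$, and it cannot decrease it where $m\cdot b\ge0$.
2. *It never contains both $\sigma$ and $-\sigma$.* Reversing all signs has the same effect as reflecting $b$, which preserves $b_0$ and $|b|$. If both vectors were in $E$, then under $\sigma$ a parameter with $m\cdot b<0$ and a parameter with $m\cdot b>0$ would each be strictly better than the other.

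The folded data have the same law under $p$ and $p_0$, because $P[Y=1|x^+]=\bar p$ under both. Under $p$,

$$P[\sigma=1\,|\,x^+,y=1]=\frac{p(x^+)}{2\bar p},\qquad P[\sigma=1\,|\,x^+,y=0]=\frac{1-p(x^-)}{2(1-\bar p)} .$$

Where $\Delta>0$, these probabilities are the same under $p_0$. Where $\Delta=0$, they are at least $1/2$ under $p$ and equal to $1/2$ under $p_0$. The signs can therefore be coupled so that none is larger under $p_0$ than under $p$. Property 1 gives

$$P[E]\le P_0[E].$$

Reflecting all predictors carries $P_0$ to $P_1$ and $\sigma$ to $-\sigma$. Property 2 therefore gives $P_0[E]+P_1[E]\le1$. Adding the inequality $P_0[E]-P_1[E]\le\mathrm{TV}(P_0,P_1)$ proves the first bound.

For the other two, the Hellinger affinity of a single observation is

$$\mathbb E\Big[\sqrt{\bar p^2-\Delta^2}+\sqrt{(1-\bar p)^2-\Delta^2}\Big]\ \ge\ \mathbb E\Big[1-\frac{\Delta^2}{\bar p}-\frac{\Delta^2}{1-\bar p}\Big]=1-J\ge0 .$$

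Affinities multiply over independent observations, $\mathrm{TV}^2\le1-\text{affinity}^2$, and $(1-J)^{2N}\ge1-2NJ$. ∎

The event $E$ also occurs whenever the infimum over $m\cdot b<0$ is smaller than the infimum over $m\cdot b\ge0$. The bound is thus not an artifact of minimizers failing to exist.

### 3.2 Application to leaning staircases

For $0<\epsilon<\pi/2$, take the mirror

$$m_\epsilon=e\cos\epsilon-\nu\sin\epsilon .$$

We say that the fit *overshoots by $\epsilon$* if $S(m_\epsilon)$ fails. Every $b\neq0$ at an angle less than $\epsilon$ from $\nu$ has $m_\epsilon\cdot b<0$. Overshooting is therefore a one-sided form of missing $\nu$ by an angle of $\epsilon$ or more.

Only the levels within about $\sqrt\epsilon$ of $c$ have normals on the correct side of this mirror. They occupy a strip of width about $\sqrt\epsilon$, on which $\Delta$ is about $\epsilon$. This accounts for the exponent $5/2$ below.

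**Theorem 2:** *Let $p$ be a staircase that leans at $c$.*

*(a) For every $\delta>0$ there is $\kappa>0$ such that, for all $N\ge1$, every monotone criterion overshoots by $\kappa N^{-2/5}$ with probability at least $1/2-\delta$.*

*(b) If $\epsilon\to0$ and $N\epsilon^{5/2}\to s\in[0,\infty)$, then every sequence of monotone criteria satisfies*

$$\liminf P[\text{overshoot by }\epsilon]\ \ge\ \Phi\big(-\sqrt{js}\big),$$

*where $\Phi$ is the standard normal distribution function.*

Proof: We first compute $J$ for $m=m_\epsilon$. Suppose $\Delta(x)>0$. Every $u$ strictly between $p(x^+)$ and $p(x^-)$ has $\nu(u)\cdot x^+<r(u)<\nu(u)\cdot x^-$. Hence $m_\epsilon\cdot\nu(u)<0$, and so $e\cdot\nu(u)<\tan\epsilon$. By (3), both $p(x^+)$ and $p(x^-)$ are within $O(\sqrt\epsilon)$ of $c$. By (2), $\Delta$ vanishes outside a strip $|t|\le C\sqrt\epsilon$. We take $C$ large enough that $Ag^2C^2>1$ on $D$.

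Let $x$ be in this strip. The segment from $x^-$ to $x^+$ has length $2|z_e|+O(\epsilon)$. Along it, $t$ changes by $O(\epsilon)$, and $z$ changes only in the direction $e$, so $g$ is constant. By (6),

$$m_\epsilon\cdot\nabla p=g\,(Ag^2t^2-\epsilon)+O(\epsilon^{3/2})$$

on the segment. Integrating along it gives

$$\Delta=|z_e|\,g\,(\epsilon-Ag^2t^2)_++O(\epsilon^{3/2}).$$

On the strip, $\bar p=c+O(\sqrt\epsilon)$, and $D_t$ differs from $D$ by a set of volume $O(\sqrt\epsilon)$. Moreover,

$$\int(\epsilon-Ag^2t^2)_+^2\,dt=\frac{16}{15}\,\frac{\epsilon^{5/2}}{g\sqrt A}.$$

It follows that

$$J=(j+o(1))\,\epsilon^{5/2}.$$

The last bound of Theorem 1 now proves (a), and also (b) for $s=0$.

Let $s>0$. The log-likelihood ratio of $p_0$ to $p_1$ for one observation is

$$\frac{2(p_0-\bar p)(y-\bar p)}{\bar p(1-\bar p)}+O(\Delta^3),\qquad\text{where } |p_0-\bar p|=\Delta=O(\epsilon).$$

Under $p_0$ it has mean $(2+o(1))J$ and variance $(4+o(1))J$, and it is uniformly $O(\epsilon)$. By Lindeberg's theorem, the sum $\Lambda$ over the sample converges in law to a normal variable with mean $2js$ and variance $4js$. By the symmetry between $P_0$ and $P_1$,

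$$\frac{1-\mathrm{TV}(P_0,P_1)}2=P_0[\Lambda<0]+\tfrac12P_0[\Lambda=0]\ \to\ \Phi\big(-\sqrt{js}\big).$$

The first bound of Theorem 1 completes the proof. ∎

The error is in the direction of $b$, so it cannot be repaired by moving the threshold afterwards. By facts (i) and (ii) of Appendix 1, a halfspace whose normal is off by $\kappa N^{-2/5}$ has an excess cost-weighted misclassification loss of order at least $N^{-4/5}$.

## 4 Tailored Losses That Attain the Bound

### 4.1 Weight functions as kernels

In this section the link is logistic. Let $u_h(v)$ be the probability whose logit is $\mathrm{logit}(c)+hv$, so that

$$u_h(v)=c+c(1-c)hv+O(h^2v^2). \tag{7}$$

**Definition:** A sequence of $p$-losses is *tailored to $c$ with bandwidth $h=h_N\to0$ and kernel $K$* if $\omega_N$ is the probability density of $u_h(V)$, where $V$ has a Lipschitz density $K_N$, and

$$K_N(v)+|K_N'(v)|\le C(1+|v|)^{-8}\ \text{ a.e.},\qquad K_N\to K\text{ pointwise},\qquad \int u\,\omega_N(u)\,du=c+O(h^2).$$

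By (7), $\int vK_N(v)\,dv=O(h)$, and $K$ is a density with mean zero. We write $\mu_2=\int v^2K$ and $\|K\|^2=\int K^2$. Two cases are of interest.

- **Beta weights.** Let $\omega(u)\propto u^{\alpha-1}(1-u)^{\beta-1}$, with $\alpha/\beta=c/(1-c)$ and $\alpha+\beta=1/(c(1-c)h^2)$. The mean is $c$, and
$$(\log K_N)'(v)=\frac{c-u_h(v)}{c(1-c)h}.$$
This function is decreasing, is bounded in absolute value by $C|v|$, and tends to $-v$. Hence $K_N$ and $K_N'$ have uniformly exponential tails, and $K$ is the standard normal density.

- **Parabolic weights.** Let $\omega(u)\propto\big(w^2-(u-c)^2\big)_+$, with $w=c(1-c)h$. The mean is $c$. The $K_N$ are uniformly Lipschitz with uniformly bounded support, and $K(v)=\frac34(1-v^2)_+$. If a strictly positive weight is wanted, mixing in a fraction $h$ of the Beta weight leaves $K$ unchanged.

### 4.2 The limit distribution

The smoothed maximum score method fixes the scale of $b$ by a normalization. A tailored $p$-loss leaves it free. The fit could therefore undo the smoothing by sending $|b|$ to infinity, which would return us to misclassification loss. The next theorem shows that it does not.

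**Theorem 3:** *Let $p$ have a flat boundary at $c$. Let the losses be tailored to $c$, with $hN^{1/5}$ tending to a positive finite limit. With probability tending to one a global minimizer exists, and the following statements hold uniformly over all global minimizers.*

*(a) The normal and the offset of the fitted boundary $q=c$ differ from $\nu$ and $r$ by $O_P(N^{-2/5})$. Also, in probability,*

$$\frac1{|\hat b|}\ \to\ \tau_*=\frac{c(1-c)\,\mathrm{vol}(D)}{\int_Dg\,dz}.$$

*(b) If $p$ is a staircase that leans at $c$, then with $\bar h=h\tau_*$,*

$$\frac{e\cdot\hat b}{\nu\cdot\hat b}=\frac{AM_3\,\mu_2}{M_1}\,\bar h^2+\Big(\frac{c(1-c)M_0\|K\|^2}{M_1^2\,N\bar h}\Big)^{1/2}Z_N+o_P(N^{-2/5}), \tag{8}$$

*where $Z_N$ is asymptotically standard normal.*

The proof is in Appendix 1.

### 4.3 The best weight function, and the efficiency of the Beta family

Let $N\epsilon^{5/2}\to s>0$. Choose $h$ so that the bias term in (8) equals $\epsilon/5$, that is,

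$$\bar h^2=\frac{\epsilon M_1}{5AM_3\mu_2}.$$

By Theorem 3, the probability of overshooting by $\epsilon$ tends to $\Phi(-\zeta)$, where $\zeta>0$ and

$$\zeta^2=\lim\Big(\frac{4\epsilon}5\Big)^2\frac{M_1^2N\bar h}{c(1-c)M_0\|K\|^2}=js\cdot\lambda\cdot\mathrm{eff}(K),\qquad \mathrm{eff}(K)=\frac{3}{5\sqrt5\,\|K\|^2\sqrt{\mu_2}} . \tag{9}$$

For the parabola, $\|K\|^2=3/5$ and $\mu_2=1/5$, so $\mathrm{eff}(K)=1$. For Beta weights,

$$\mathrm{eff}(K)=\frac{6\sqrt\pi}{5\sqrt5}=0.9512\ldots$$

We compare (9) with Theorem 2(b) in terms of sample sizes. Fix $0<\delta<1/2$, and let $\Phi(-\zeta_\delta)=\delta$. Let $N_{\rm mon}(\epsilon)$ be the smallest $N$ at which some monotone criterion overshoots by $\epsilon$ with probability at most $\delta$. Define $N_{\rm proper}$ and $N_{\rm Beta}$ in the same way for $p$-losses and for Beta losses, both with the logistic link. Then $N_{\rm mon}\le N_{\rm proper}\le N_{\rm Beta}$.

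Theorem 2(b) excludes every $s<\zeta_\delta^2/j$. By (9), every $s>\zeta_\delta^2/(j\lambda\,\mathrm{eff}(K))$ suffices. This proves the following.

**Corollary:** *For a staircase that leans at $c$, as $\epsilon\to0$,*

$$\frac{\zeta_\delta^2}{j}\le\liminf\epsilon^{5/2}N_{\rm mon}\le\limsup\epsilon^{5/2}N_{\rm proper}\le\frac{\zeta_\delta^2}{j\lambda},\qquad \liminf\frac{N_{\rm mon}}{N_{\rm Beta}}\ge\frac{6\sqrt\pi}{5\sqrt5}\,\lambda .$$

*In particular, with two predictors,*

$$N_{\rm mon}\sim N_{\rm proper}\sim\frac{\zeta_\delta^2}{j}\,\epsilon^{-5/2},\qquad \liminf\frac{N_{\rm mon}}{N_{\rm Beta}}>0.951 .$$

Some comments on the case of two predictors:

- **The optimal weight** is
$$\omega(u)\propto\big(\epsilon-A(u-c)^2\big)_+ .$$
To leading order, it weights each level by the angle by which its normal stays on the correct side of the mirror. The corresponding Beta loss has $\alpha+\beta=5Ac(1-c)/\epsilon$. Both choices use the value of $A$.

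- **In example (4)**, the smallest sample size is asymptotic to $(45\pi/32)\,\zeta_\delta^2\,\epsilon^{-5/2}$, and the Beta parameters are $\alpha=\beta=5/(8\epsilon)$.

- **Two-sided errors** behave almost the same. The lower bound applies to them unchanged. By (8), the probability of an angular error of $\epsilon$ or more tends to $\Phi(-\zeta)+\Phi(-3\zeta/2)$ for the losses above. The second term is negligible relative to the first as $\delta\to0$, so the same constants hold in that limit.

When $\lambda<1$, the rate is still exact, but our constants differ by the factor $\lambda$.

## 5 Convex Losses and Signed Weights

### 5.1 Convex losses cannot be tailored to a leaning staircase

BSS show that the canonical link turns a $p$-loss into a convex function of $F$. One might hope to combine tailoring and convexity in this way. Worst-case failures of convex surrogates are well known (Long and Servedio 2010; Ben-David, Loker, Srebro and Sridharan 2012). On a leaning staircase, one sample defeats all of them at once.

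Call $(\phi_1,\phi_0)$ a *convex pair* if both functions are finite and convex on $\mathbb R$, $\phi_1$ is non-increasing, $\phi_0$ is non-decreasing, and they have no common minimizer.

**Proposition:** *Let $p$ be a staircase that leans at $c$. There is $\epsilon_0>0$ such that, with probability tending to one, no convex pair has a minimizer of $\sum_n\phi_{y_n}(F_n)$ with $b\ne0$ at an angle of at most $\epsilon_0$ from $\nu$.*

Proof: For a unit vector $a$ and $-1\le s\le1$, define the truncated class means

$$G_1(a,s)=\mathbb E[X\,|\,Y=1,\ a\cdot X\le s],\qquad G_0(a,s)=\mathbb E[X\,|\,Y=0,\ a\cdot X\ge s].$$

With $G_1(a,-1)=-a$ and $G_0(a,1)=a$, both are continuous.

By (5), $e\cdot\nabla p>0$ wherever $t\ne0$. Symmetry of the ball then gives $e\cdot G_1(\nu,s)>0$ for $s>-1$, and $e\cdot G_0(\nu,s)<0$ for $s<1$. The convex hulls of the curves $G_1(\nu,\cdot)$ and $G_0(\nu,\cdot)$ thus lie on opposite sides of $e^\perp$. They touch it only at $-\nu$ and at $\nu$, respectively, so they are disjoint. By compactness, there are $\epsilon_0,\gamma>0$ such that the hulls of $G_1(a,\cdot)$ and $G_0(a,\cdot)$ are at least $3\gamma$ apart whenever $a$ is within angle $\epsilon_0$ of $\nu$.

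With probability tending to one, all sample versions of $G_1$ and $G_0$ over non-empty sets of cases are within $\gamma$ of their population values. For caps of diameter at most $\gamma$ this is automatic. The other caps have probability bounded below, and the uniform law of large numbers over halfspaces applies. Cases on the bounding hyperplane may be included or omitted at will, since almost surely there are at most $d$ of them. By the same uniform law, the two classes are not linearly separable, with probability tending to one.

Assume both events occur, and consider a minimizer with $a=b/|b|$ within angle $\epsilon_0$ of $\nu$. Stationarity provides weights $w_n\ge0$, with $w_n\in-\partial\phi_1(F_n)$ in class 1 and $w_n\in\partial\phi_0(F_n)$ in class 0, such that

$$\sum_{y_n=1}w_n\,(1,x_n)=\sum_{y_n=0}w_n\,(1,x_n).$$

If all weights were zero, every $F_n$ would minimize its own loss. The two sets of minimizers are disjoint half-lines, so the classes would be separable. Hence the two classes have positive total weight and the same weighted mean.

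By convexity, the weights do not increase with $a\cdot x_n$ in class 1, and they do not decrease in class 0. Writing $w_n=\int_0^\infty 1_{[w_n>v]}\,dv$ expresses the common mean as a convex combination of sample versions of $G_1(a,\cdot)$, and also of $G_0(a,\cdot)$. The two hulls are then at most $2\gamma$ apart, a contradiction. ∎

### 5.2 Negative weights remove the barrier

The data contain more information than monotone criteria can use. Let $K$ be a Lipschitz function with compact support and integral one, whose moments of orders $1,\dots,k-1$ vanish, where $k\ge2$. Horowitz's (1992) method minimizes

$$\sum_n(c-y_n)\int_{-\infty}^{F_n/h}K(v)\,dv,\qquad h=N^{-1/(2k+1)}, \tag{10}$$

here with the normalization $|b|=1$. If $p$ is $C^\infty$ with a flat boundary at $c$, the error is $O_P(N^{-k/(2k+1)})$. The result is Horowitz's; Appendix 2 checks it for our design.

For $k>2$ the kernel takes negative values, so criterion (10) sometimes penalizes an increase in a margin. Theorem 2 shows that this feature is necessary. On example (4), any prespecified criterion built from the margins that has error $o_P(N^{-2/5})$ must sometimes prefer a worse margin to a better one, and so cannot be a proper scoring rule combined with a link.

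## Appendix 1: Proof of Theorem 3

Write $\mathbb P_N$ and $\mathbb P$ for sample and population means. Let $H_*=\{t>0\}$, and for a set $H$ let $\rho(H)=P[X\in H\triangle H_*]$. We use four standard facts.

**(i)** By (2), $P[|p-c|\le s]\le Cs$. Hence, for some $c_0>0$ and all $H$,

$$\mathbb P(c-y)(1_H-1_{H_*})=\mathbb E\,|p-c|\,1_{H\triangle H_*}\ge c_0\,\rho(H)^2 .$$

**(ii)** If $H=\{\tilde\nu\cdot x>\tilde r\}$ with $|\tilde\nu|=1$, and $\rho(H)$ is small enough, then $|\tilde\nu-\nu|+|\tilde r-r|\le C\rho(H)$. Indeed, compactness and $|r|<1$ force $(\tilde\nu,\tilde r)$ to be near $(\nu,r)$. The boundary of $H$ is then the graph of a small affine function of $z$. Its $L_1$ norm over $D/2$ is at most $\rho(H)/f$, and this norm controls its coefficients.

**(iii)** With probability tending to one, for all halfspaces $H$ (including the empty set and the whole space) and all $u\in[0,1]$,

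$$\big|(\mathbb P_N-\mathbb P)(u-y)(1_H-1_{H_*})\big|\le C\Big(\sqrt{\frac{\rho(H)\log N}N}+\frac{\log N}N\Big).$$

This is the Vapnik–Chervonenkis inequality for relative deviations (Boucheron, Bousquet and Lugosi 2005, Section 5.1). It is applied to the sets $(H\setminus H_*)\times\{y\}$ and $(H_*\setminus H)\times\{y\}$.

**(iv)** Suppose $|\psi_\eta-\psi_{\eta'}|\le T\,|\eta-\eta'|$ for all $\eta,\eta'$ in a Euclidean ball of radius $s$ about $\eta_*$. Then

$$\mathbb E\sup_{|\eta-\eta_*|\le s}\big|\sqrt N(\mathbb P_N-\mathbb P)(\psi_\eta-\psi_{\eta_*})\big|\le Cs\,(\mathbb PT^2)^{1/2},$$

where $C$ depends only on the dimensions (van der Vaart 1998, Example 19.7 and Corollary 19.35).

**Step 1: localization.** For a given $(b_0,b)$, let $H(v)=\{F>\mathrm{logit}(c)+hv\}$. By (1), the average loss equals, up to a term free of the parameter,

$$W_N=\int\mathbb P_N\,(u_h(v)-y)\,(1_{H(v)}-1_{H_*})\,K_N(v)\,dv .$$

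Let $W$ be its expectation, and let $\bar\rho^2=\int\rho(H(v))^2K_N(v)\,dv$. We have $|u_h(v)-c|\le h|v|$ and $1/N\asymp h^5$. Facts (i) and (iii) therefore give, with probability tending to one and for all parameters,

$$W\ge c_0\bar\rho^2-Ch\bar\rho,\qquad |W_N-W|\le C\big(\sqrt{\bar\rho\,h^5\log N}+h^5\log N\big). \tag{11}$$

Consequently $W_N\le0$ implies $\bar\rho\le Ch$.

Choose two disjoint compact intervals, each of positive $K$-mass. If $\bar\rho\le Ch$, each contains a point $v$ with $\rho(H(v))\le C'h$. Applying (ii) at these two points shows that $b\neq0$, that $1/|b|$ is bounded, and that the normal and offset of $H(0)$ are within $O(h)$ of $(\nu,r)$. Every parameter with $W_N\le0$ can thus be written as

$$F-\mathrm{logit}(c)=\frac{t+h\,\theta\cdot z-h\,a}{\tau},\qquad\theta\in\nu^\perp,\quad \tau>0,$$

with $\eta=(\theta,a,\tau)$ in a fixed bounded set. In these coordinates,

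$$H(v)=\{t>h\xi\},\qquad \xi=a+\tau v-\theta\cdot z .$$

**Step 2: the fitted scale.** The values $|v|>h^{-1/2}$ have $K_N$-mass $O(h^{7/2})$, so they contribute $o(h^2)$ to $W$. For the other values, integrate $p-u_h(v)$ over $t$ from $0$ to $h\xi$. Using $p=c+gt+O(t^2)$ and (7), we obtain, uniformly on bounded sets of $\eta$,

$$\frac W{h^2}\ \to\ Q(\eta)=f\int_D\int\Big(\frac{g\xi^2}2-c(1-c)v\xi\Big)K(v)\,dv\,dz .$$

On such sets $\bar\rho=O(h)$, so (11) gives $W_N-W=o_P(h^2)$ uniformly. Since $K$ has mean zero,

$$Q(\eta)=\frac f2\int_Dg\,(a-\theta\cdot z)^2dz+f\mu_2\int_D\Big(\frac{g\tau^2}2-c(1-c)\tau\Big)dz .$$

This is a strictly convex quadratic. Its minimum is negative and is attained at $\eta_*=(0,0,\tau_*)$. As $\tau_*>0$ and $W_N$ is continuous near $\eta_*$, a global minimizer exists with probability tending to one. All global minimizers $\hat\eta$ converge to $\eta_*$ in probability.

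**Step 3: the score.** Differentiation in $(\theta,a)$ gives $\mathbb P_N\psi_{\hat\eta}=0$, where

$$\psi_\eta=\big(y-u_h(V_\eta)\big)\,K_N(V_\eta)\,(z,1),\qquad V_\eta=\frac{t/h+\theta\cdot z-a}\tau .$$

Substituting $t=h\xi$ yields

$$\frac{\mathbb P\psi_\eta}{h^2\tau}=\frac fh\int K_N(v)\int_{\{z:\,(h\xi,z)\in B\}}\big(p(h\xi,z)-u_h(v)\big)(z,1)\,dz\,dv .$$

The values $|v|>h^{-1/2}$ contribute $o(h)$. For the other values, put $\chi=|\theta|+|a|$ and note the following:

- The inner domain differs from $D_{h\tau v}$ by a set of volume $O(h\chi)$, and the integrand is $O(h(1+|v|))$.
- We have $p(h\xi,z)=p(h\tau v,z)+hg\,(a-\theta\cdot z)+O(h^2\chi(1+|v|))$.
- The slice $D_{h\tau v}$ differs from $D$ by a set of volume $O(h|v|)$.

Hence, uniformly near $\eta_*$,

$$\frac{\mathbb P\psi_\eta}{h^2\tau}=f\int_Dg\,(a-\theta\cdot z)(z,1)\,dz+B_N(\tau)+O(h\chi)+o(h), \tag{12}$$

where

$$B_N(\tau)=\frac fh\int_{|v|\le h^{-1/2}}K_N(v)\int_{D_{h\tau v}}\big(p(h\tau v,z)-u_h(v)\big)(z,1)\,dz\,dv .$$

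The inner integral in $B_N$ equals

$$hv\int_D\big(\tau g-c(1-c)\big)(z,1)\,dz+O(h^2v^2).$$

Since $\int vK_N=O(h)$, it follows that $B_N=O(h)$.

For the random part, $h^{-1/2}\psi_\eta$ is Lipschitz in $\eta$ near $\eta_*$, with $T=Ch^{-1/2}(1+|t|/h)^{-7}$. As $\mathbb PT^2=O(1)$, fact (iv) and Step 2 give

$$\sqrt{N/h}\,(\mathbb P_N-\mathbb P)\psi_{\hat\eta}=\sqrt{N/h}\,(\mathbb P_N-\mathbb P)\psi_{\eta_*}+o_P(1)=O_P(1). \tag{13}$$

On the scale of (12), the random part is thus $O_P((Nh^3)^{-1/2})=O_P(h)$. The linear map of $(\theta,a)$ in (12) is invertible, because $g>0$. Therefore $(\hat\theta,\hat a)=O_P(h)$. The errors of the fitted boundary are of the size of $h\hat\theta$ and $h\hat a$, which proves (a).

**Step 4: the coordinate along $e$.** Now let $p$ be a staircase that leans at $c$. Each slice $D_t$ is symmetric in $z_e$, and $g$ does not depend on $z_e$. The $e$-coordinate of the linear term in (12) is therefore $-M_1\,e\cdot\theta$.

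By the last part of (6), $p(t,z)$ is a function free of $z_e$ plus $Ag^3t^2z_e+O(|t|^3)$. Hence

$$f\int_{D_t}\big(p(t,z)-u_h(v)\big)\,z_e\,dz=AM_3t^2+O(|t|^3),$$

and the $e$-coordinate of $B_N(\tau)$ is $h\tau^2\mu_2AM_3+o(h)$.

The $e$-coordinate of $h^{-1/2}\psi_{\eta_*}$ is bounded by $Ch^{-1/2}=o(\sqrt N)$. Its variance tends to $\tau_*c(1-c)M_0\|K\|^2$. Lindeberg's theorem, together with (12) and (13), now gives

$$M_1\,e\cdot\hat\theta=h\tau_*^2\mu_2AM_3+\Big(\frac{c(1-c)M_0\|K\|^2}{Nh^3\tau_*}\Big)^{1/2}Z_N+o_P(h).$$

Since $e\cdot\hat b/(\nu\cdot\hat b)=h\,e\cdot\hat\theta$, this is (8). ∎

## Appendix 2: Horowitz's Rate for the Uniform Design

Put $\Gamma(\tilde\nu,\tilde r)=\mathbb E\,(c-p)\,1_{[\tilde\nu\cdot X>\tilde r]}$. With $F=\tilde\nu\cdot x-\tilde r$, the expectation of a summand in (10) is

$$\Gamma_h(\tilde\nu,\tilde r)=\int K(v)\,\Gamma(\tilde\nu,\tilde r+hv)\,dv .$$

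This converges uniformly to $\Gamma$, so facts (i)–(iii) give consistency.

For $p\in C^\infty$, the function $\Gamma$ is $C^\infty$ where $|\tilde r|<1$. By the moment conditions on $K$, the gradient of $\Gamma_h-\Gamma$ is $O(h^k)$ near $(\nu,r)$. By (i) and (ii), at a small distance $s$ from $(\nu,r)$ the increment of $\Gamma_h$ is at least

$$\text{const}\cdot s^2-Ch^ks .$$

By (iii), the centered sample increment is at most $C\sqrt{(s+h)\log N/N}$, with probability tending to one. Since $Nh^3/\log N\to\infty$, minimizers satisfy $s=o_P(h)$.

For $s\le h$, fact (iv) applies with $T=Ch^{-1}1_{[|t|\le Ch]}$. It bounds the expected supremum of the centered increment over a ball of radius $s$ by $Cs/\sqrt{Nh}$. Markov's inequality, summed over dyadic shells, gives

$$s=O_P\big(h^k+(Nh)^{-1/2}\big)=O_P\big(N^{-k/(2k+1)}\big).\qquad∎$$
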